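\documentclass[graybox]{svmult}
\usepackage{amsmath,amssymb,algorithm}
\newcommand{\mbE}{\mathbb{E}}
\newcommand{\mbP}{\mathbb{P}}
\newcommand{\mbR}{\mathbb{R}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mY}{\mathcal{Y}}
\newcommand{\sd}{{\sf d}}
\newcommand{\sW}{{\sf W}}
\newcommand{\Lim}{\operatorname{\overline{lim}}}
\newtheorem{assumption}{Assumption}

\begin{document}
\title*{Constrained particle filters in high dimension: Pareto weights, a collapse threshold and near-optimal tracking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Constrained particle filters in high dimension}
\institute{}
\maketitle

\abstract{
We analyse the particle filter whose transition kernel is conditioned on a superlevel set of the likelihood, with the number of particles fixed and the dimension tending to infinity. The signal is a diffusion with Lipschitz drift and additive isotropic noise, observed at discrete times through orthonormal linear sensors with Gaussian errors. No locality or mixing is assumed. For a Gaussian discretisation of the kernel, the weights converge to Pareto variables with an explicit index $\theta$, and they degenerate exactly when $\theta<1$. The Pareto law holds approximately for the exact kernel over short observation intervals. For full observations, or uniformly random sensors redrawn at each step, we prove bounds that are uniform over all large times and dimensions. With full observations and the Gaussian kernel, every particle has at most twice the minimax mean square error, at any observation rate and without tuning. With either kernel, as observations become frequent and the ensemble grows, the error of the untuned filter tends to $5/(2\sqrt6)\approx1.021$ times the Bayes error. If the model noise variance is doubled, the ratio tends to one, and the law of each particle approaches the optimal filter in relative Wasserstein distance.
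}

\section{Introduction}

\subsection{Motivation and background}

Particle filters (PFs) degenerate in high dimension. Already for independent coordinates, a few particles take all the weight unless the ensemble is exponentially large \cite{BBL}, and the optimal proposal suffers from the same problem \cite{SBM}. Rigorous remedies rely on structure, such as product targets \cite{BCJ} or weak spatial interactions \cite{RvH,CSW}. Equivalent-weights filters \cite{AvL} prevent degeneracy by design, but do not come with a guarantee of accuracy relative to the Bayesian filter. Kelly and Stuart \cite{KS} bound the tracking error of fixed-size PFs when the observation noise is small, without controlling the weights.

Erdogan, Lord and Miguez \cite{ELM}, building on the truncated models of \cite{CLM}, proposed to condition the transition kernel of a diffusion on a set $\mC_n$ at each observation time. They took $\mC_n$ to be a superlevel set of the likelihood and implemented the conditioning approximately, with a barrier function. Their filter tracked a Lorenz 96 system of dimension 400 with 100 particles, kept a diverse ensemble, and used no localisation.

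Their analysis does not explain this behaviour. Its bias bound is useful when the unconstrained dynamics reach $\mC_n$ with probability close to one, whereas this probability is exponentially small for an effective constraint in high dimension. Its Monte Carlo bound involves mixing constants that deteriorate exponentially as well. Two questions therefore remain. Does the constraint really prevent collapse? If it does, how far is the result from the optimal filter?

\subsection{Contributions}

We answer both questions for diffusions with Lipschitz drift and additive isotropic noise, observed through orthonormal linear sensors with Gaussian errors. The dimension tends to infinity with the number $N$ of particles fixed.

\begin{itemize}
\item \emph{Weights.} For a Gaussian discretisation of the kernel, the weights are asymptotically Pareto with an explicit index $\theta$. The expected sum of squared normalised weights tends to $(1-\theta)_+$ as $N$ grows, so $\theta=1$ is a sharp threshold. For the exact kernel and short observation intervals we obtain two-sided Pareto bounds (Theorem \ref{th1} and Corollary \ref{cor1}).
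\item \emph{Tracking.} Choose the level that matches the observation noise. With full observations and the Gaussian kernel, every particle has at most twice the minimax error, for any Lipschitz constant and observation rate. A version holds for partial observations through uniformly random sensors (Theorem \ref{th2}).
\item \emph{Approximation of the optimal filter.} For frequent observations, either kernel, and any fixed fraction of uniformly random sensors, we find the limiting error of the ensemble mean and the limiting Wasserstein distance to the optimal filter. Suitable parameters make the first optimal and the second zero. The required $N$ does not depend on the dimension (Theorem \ref{th3}).
\end{itemize}
The last two results are uniform over all large times and dimensions. In the regime of Theorem \ref{th3}, the bootstrap, auxiliary and optimal-proposal PFs with subexponentially many particles are worse by an unbounded factor, even for a Brownian signal (Proposition \ref{pr2}).

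The mechanism is that a rare constraint acts as an exponential tilt, whose strength is set by the actual forecast error of each particle. Several ingredients are classical. The passage from conditioning to tilting is the Gibbs conditioning principle \cite{Csiszar}, exponential overshoots go back to \cite{BR}, and the transition for Pareto weights is known from spin glasses \cite{Derrida}. Matching the residual to the noise is Morozov's discrepancy principle \cite{Morozov}, which Donoho \cite{Donoho} related to posterior sampling in static denoising. In fixed dimension, constant-gain filters are known to be nearly optimal for precise observations \cite{Picard}, and information-theoretic lower bounds on filtering errors appear in \cite{ZZ}. The new results concern conditioned diffusions with no product structure, and the interacting particle system over an unbounded horizon.

\subsection{Organization of the paper}

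Section \ref{sModel} describes the model and the algorithm. The results are stated in Section \ref{sResults}, and Section \ref{sExample} compares them with unconstrained PFs. Section \ref{sProofs} contains the proofs and Section \ref{sConc} concludes.

\section{Filtering in high-dimensional It\^o diffusions}\label{sModel}

\subsection{State space models}

For $z\in\mbR^d$ we write $|z|$ for the Euclidean norm and $\|z\|=|z|/\sqrt d$ for the root mean square of the coordinates. The quadratic Wasserstein distance for $\|\cdot\|$ is denoted $\sW$. The signal and the observations are
\begin{equation}\label{eqModel}
\sd X(t)=a(X(t))\,\sd t+\sigma_x\,\sd W(t),\qquad Y_n=H_n^\top X_n+U_n,
\end{equation}
where $W$ is a Wiener process in $\mbR^{d_x}$, $X_n=X(n\Delta)$, and $U_n\sim\mN(0,rI_{d_y})$. The $d_x\times d_y$ matrix $H_n$ has orthonormal columns and is known to the filter. We put $\Pi_n=H_nH_n^\top$.

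\begin{assumption}\label{as1}
The drift $a$ is $L$-Lipschitz and $d_y=\lceil\alpha d_x\rceil$ with $\alpha\in(0,1]$. The constants $L\ge0$, $\sigma_x,r,\Delta>0$ and $\alpha$ do not depend on $d_x$.
\end{assumption}

The drift may otherwise vary arbitrarily with $d_x$. For instance, the Lorenz 96 drift with each variable in its quadratic term clipped to $[-R,R]$ has $L\le1+4R$. For the results over many time steps we add the following.

\begin{assumption}\label{as2}
The matrices $H_n$ are uniformly distributed among those with orthonormal columns, and $X_0,W,H_1,U_1,H_2,U_2,\ldots$ are independent. Also, $\mbE\|X_0-\mbE X_0\|^4$ is bounded uniformly in $d_x$.
\end{assumption}

When $\alpha=1$ this is equivalent to full observation, $H_n=I$. The optimal filter $\pi_n$ is the law of $X_n$ given $\mY_n=\sigma(H_{1:n},Y_{1:n})$. Its mean is $x_n^*$, and the Bayes error is $R_n^*=\mbE\|x_n^*-X_n\|^2$.

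\subsection{Constrained particle filters}

Let $\Psi$ be the flow of $\dot x=a(x)$ over a time $\Delta$. We allow the filter to multiply the model noise variance by $\kappa>0$, and set $q=\kappa\sigma_x^2\Delta$. We consider two kernels $K$, each with a nonlinearity parameter $\epsilon$.
\begin{itemize}
\item The \emph{exact kernel} is the transition law of \eqref{eqModel} over a time $\Delta$, with $\sqrt\kappa\,\sigma_x$ in place of $\sigma_x$. Here $\epsilon=L\Delta e^{L\Delta}$.
\item The \emph{Gaussian kernel} is the splitting scheme $K(x',\cdot)=\mN(\Psi(x'),qI)$. Here $\epsilon=0$.
\end{itemize}
The likelihood is $g_n(x)=\exp(-|Y_n-H_n^\top x|^2/2r)$. For a radius $\rho>0$, put $\ell=d_y\rho^2/2r$ and
\[
\mC_n=\{\log g_n\ge-\ell\}=\{x:\|Y_n-H_n^\top x\|\le\rho\},\qquad
\hat K_n(x',\cdot)=\frac{K(x',\cdot\cap\mC_n)}{K(x',\mC_n)}.
\]
With $\kappa=1$, Algorithm \ref{alg} is the recursion of \cite{ELM}, with the type of constraint used in their experiment.

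\begin{algorithm}
\caption{Constrained PF with $N$ particles.}\label{alg}
\begin{itemize}
\item \textbf{Initialisation.} Draw $x_0^1,\ldots,x_0^N$ independently from the law of $X_0$.
\item \textbf{Recursive step.} For $n\ge1$:
\begin{enumerate}
\item Draw $\bar x_n^i\sim\hat K_n(x_{n-1}^i,\cdot)$, independently for $i=1,\ldots,N$.
\item Set $w_n^i=g_n(\bar x_n^i)/\sum_jg_n(\bar x_n^j)$ and output $\hat x_n=\sum_iw_n^i\bar x_n^i$.
\item Draw $x_n^1,\ldots,x_n^N$ independently from $\sum_iw_n^i\delta_{\bar x_n^i}$.
\end{enumerate}
\end{itemize}
\end{algorithm}

For the Gaussian kernel, step 1 can be carried out directly. The vector $H_n^\top x-Y_n$ has a truncated noncentral chi length and, given its length, a von Mises--Fisher direction. The unobserved component remains Gaussian.

\section{Constrained particle filters in the high-dimensional limit}\label{sResults}

\subsection{The law of the weights}

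Consider one step, with parent $x'$, forecast $m=\Psi(x')$, sensor matrix $H$ and observation $y$, all deterministic. Define
\begin{equation}\label{eqBeta}
\begin{gathered}
D=\|y-H^\top m\|^2,\qquad \beta(D)=\max\{b\in(0,1]:b^2D+qb\le\rho^2\},\\
\theta(D)=\frac rq\left(\frac1{\beta(D)}-1\right).
\end{gathered}
\end{equation}
For $x\sim\hat K(x',\cdot)$, the rescaled weight is $V=e^\ell g(x)\ge1$.

\begin{theorem}\label{th1}
Let Assumption \ref{as1} hold and let $A\ge2$. There is $C=C(A,\alpha)$ with the following property. Suppose that $\epsilon\le1/C$, $q\le A\rho^2$ and $\rho^2/A\le D\le A\rho^2$. Write $\beta=\beta(D)$, $\theta=\theta(D)$ and $\eta=C\sqrt\epsilon\,(1-\beta+\sqrt q/\rho)$. Then the following hold as $d_x\to\infty$, uniformly in $a,x',H$ and $y$.
\begin{enumerate}
\item[(a)] One can couple $x\sim\hat K(x',\cdot)$ with $Z\sim\mN(0,I)$ so that, with probability $1-o(1)$,
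\begin{equation}\label{eqCouple}
\left\|x-m-(1-\beta)H(y-H^\top m)-\sqrt q\,\big(I-(1-\sqrt\beta)\Pi\big)Z\right\|\le\eta\rho+o(1).
\end{equation}
\item[(b)] For every $t\ge1$,
\[
t^{-\theta-\eta r/q}-o(1)\le\mbP(V>t)\le t^{-\theta+\eta r/q}+o(1).
\]
\end{enumerate}
\end{theorem}

See Section \ref{ssTh1} for a proof. For the Gaussian kernel, $\eta=0$ and $A$ is arbitrary. The constraint then acts as a linear update with gain $1-\beta$, and for $\theta>0$ the weight has a Pareto limit. Recall that the effective sample size is $1/\sum_i(w^i)^2$.

\begin{corollary}\label{cor1}
Use the Gaussian kernel and suppose that, for each of the $N$ parents, $\|y-H^\top\Psi(x^i)\|^2\to D>0$, with $\theta=\theta(D)>0$. Then $p_N=\lim_{d_x\to\infty}\mbE\sum_i(w^i)^2$ exists and
\[
\lim_{N\to\infty}p_N=(1-\theta)_+ .
\]
If $\theta>2$, then $Np_N\to(\theta-1)^2/(\theta(\theta-2))$.
\end{corollary}

Tight constraints admit a bound in every dimension.

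\begin{proposition}\label{pr1}
Use the Gaussian kernel with any measurable map $\Psi$, and put $\theta_0=(d_y-2)/(2\ell)-r/q$. If $1<p\le2$ and $\theta_0>p$, then for every $n$ and every fixed record of sensors and observations,
\[
\mbE\sum_i(w_n^i)^2\le\frac{\theta_0}{\theta_0-p}\,N^{1-p}.
\]
\end{proposition}

This covers the unclipped Lorenz 96 flow. If $\ell$ is kept fixed, as in \cite{ELM}, the bound improves as $d_y$ grows.

\subsection{Tracking at a fixed observation rate}

From now on $\Lim$ denotes the upper limit as $\min(d_x,n)\to\infty$, with $N$ and all other parameters fixed. A bound on $\Lim$ therefore holds, up to any given tolerance, for all $d_x\ge d_0$ and all $n\ge n_0$.

Put $q_\pm=\sigma_x^2\int_0^\Delta\exp(\pm2Lt)\,\sd t$ and define
\begin{equation}\label{eqMaps}
\begin{gathered}
F_\pm(e)=\exp(\pm2L\Delta)\,e+q_\pm,\\
\mA(f)=\alpha\left[\beta^2f+(1-\beta)^2r+q\beta\right]+(1-\alpha)(f+q),\quad\text{where }\beta=\beta(f+r).
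\end{gathered}
\end{equation}
The maps $F_\pm$ bound the growth of a squared error during the forecast, and $\mA$ describes the effect of the constraint. When $(1-\alpha)\exp(2L\Delta)<1$, let $P_L$ be the unique positive solution of
\[
P_L=\alpha\,\frac{rF_+(P_L)}{r+F_+(P_L)}+(1-\alpha)F_+(P_L).
\]
For $\alpha=1$ this is the steady-state Kalman error for the drift $a(x)=Lx$. No filter can guarantee a smaller error for all $L$-Lipschitz drifts.

\begin{theorem}\label{th2}
Let Assumptions \ref{as1} and \ref{as2} hold, with $(1-\alpha)\exp(2L\Delta)<1$. Use the Gaussian kernel with $\rho^2=r$ and $\kappa\le1$. Then, for every $N$,
\[
\Lim\,\mbE\max_i\|\bar x_n^i-X_n\|^2\le2P_L .
\]
Let $e_-$ be the smallest fixed point of $\mA\circ F_-$ and put $\theta_-=\theta(F_-(e_-)+r)$. If $1<p\le2$ and $\theta_->p$, then
\[
\Lim\,\mbE\sum_i(w_n^i)^2\le\frac{\theta_-}{\theta_--p}\,N^{1-p}.
\]
We have $\theta_->1$ whenever $F_-(e_-)>q$, in particular when $q\le q_-$.
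\end{theorem}

The proof is in Section \ref{ssTh2}. An exact draw from $\pi_n$ has error $2R_n^*$. Thus, for $\alpha=1$, every particle is asymptotically at least as accurate as a posterior sample in the least favourable model. The choice $\rho^2=r$ uses neither $L$ nor $\sigma_x$.

\subsection{Approximation errors}

We now compare the PF with the optimal filter of the given nonlinear model. Let $\varpi_n$ be the law of the particle $x_n^1$ given $\mY_n$. Put
\[
P=\sigma_x\sqrt{r\Delta/\alpha},
\]
which is the Bayes error to leading order as $\Delta\to0$ (Lemma \ref{lmBayes}).

\begin{theorem}\label{th3}
Let Assumptions \ref{as1} and \ref{as2} hold and use either kernel. Take $\rho^2=r+\lambda P$ with $\lambda\in\mbR$, and let $k$ be the positive root of
\[
3k^2+2\lambda k=1+\kappa .
\]
There are $\Delta_0,c,C>0$, depending only on $L,\sigma_x,r,\alpha,\kappa$ and $\lambda$, such that for all $\Delta\le\Delta_0$ and all $N$,
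\begin{gather}
\Lim\,\mbE\sum_i(w_n^i)^2\le\frac{1+C\sqrt\Delta}{N},\label{eq3a}\\
\Lim\left|\frac{\mbE\|\hat x_n-X_n\|^2}{R_n^*}-\frac{k+k^{-1}}2\right|\le C\left(\Delta^{1/4}+(N\sqrt\Delta)^{-c}\right),\label{eq3b}\\
\Lim\left|\frac{\mbE\,\sW^2(\varpi_n,\pi_n)}{R_n^*}-\frac{(k-1)^2}{2k}-\left(1-\sqrt{\frac\kappa{2k}}\right)^2\right|\le C\Delta^{1/4}.\label{eq3c}
\end{gather}
\end{theorem}

See Section \ref{ssTh3} for a proof. Letting $\Delta\to0$ and $N\sqrt\Delta\to\infty$ gives four consequences.
\begin{itemize}
\item The untuned filter, with $\kappa=1$ and $\lambda=0$, has $k=\sqrt{2/3}$. Its error is $5/(2\sqrt6)\approx1.021$ times the Bayes error.
\item For $\kappa=1$ and $\lambda=-1/2$ the mean is optimal, but a particle has half the posterior variance. No $\lambda$ removes the Wasserstein error when $\kappa=1$.
\item The Wasserstein error vanishes if and only if $\kappa=2$ and $\lambda=0$. The mean is then optimal too.
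\item For $\lambda=0$ and every $\kappa\in(0,8]$, the error is at most $2/\sqrt3$ times the Bayes error. In particular, the model noise may be underestimated by any fixed factor.
\end{itemize}

\section{A comparative example}\label{sExample}

Let $a=0$, $H_n=I$ and $X_0=0$. Consider an unconstrained PF, started at $0$, that moves a parent $x'$ to a draw from
\begin{equation}\label{eqProp}
\mN\big(bx'+(1-b)Y_n,\ qbI\big).
\end{equation}
The bootstrap and auxiliary PFs have $b=1$, and the optimal proposal has $b=r/(q+r)$.

\begin{proposition}\label{pr2}
Let the parents in \eqref{eqProp} be selected by any rule, and let $\hat x_n$ be any convex combination of the $N$ particles. If $\log N=o(d_x)$, then for every $n$,
\[
\liminf_{d_x\to\infty}\mbE\|\hat x_n-X_n\|^2\ge\left(b^2\sigma_x^2\Delta+(1-b)^2r\right)\sum_{j=0}^{n-1}b^{2j}.
\]
\end{proposition}

\begin{proof}
Let $z_0=0$ and $z_j=bz_{j-1}+(1-b)Y_j$. The right-hand side equals $\mbE\|z_n-X_n\|^2$. Each particle is $z_n+\omega$, where $\omega$ is one of $N^n$ centred Gaussian vectors, one for each possible sequence of ancestral labels. These vectors have covariance at most $nqI$ and are independent of $z_n-X_n$. Hence
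\[
|\hat x_n-X_n|^2\ge|z_n-X_n|^2-2\max_\omega\langle\omega,X_n-z_n\rangle,
\]
and the maximum has expectation $O(\sqrt{d_x\log N})=o(d_x)$. \qed
\end{proof}

For $b=1$ the bound is $n\sigma_x^2\Delta$, the error obtained by ignoring the data. For the optimal proposal with $\kappa=1$ it tends to $r/(1+b)\ge r/2$. The constrained PF has an error of order $\sqrt\Delta$ in the same model.

\section{Proofs}\label{sProofs}

\subsection{Ancillary results}

We use the following standard facts.
\begin{itemize}
\item \emph{Concentration} \cite{Ledoux}. A 1-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/2}$. The same holds on Wiener space, with the Cameron--Martin norm.
\item \emph{Transport} \cite{Talagrand}. If $\nu=\mN(z,sI_{d_x})$, then $\sW^2(\mu,\nu)\le2s\,{\rm KL}(\mu|\nu)/d_x$.
\item \emph{Entropy power} \cite{CT}. For a random vector in $\mbR^d$ with differential entropy $h$, the entropy power is $\exp(2h/d)/(2\pi\mathrm e)$. It is at most the average coordinate variance, and it is superadditive for independent sums.
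\item \emph{Random projections.} For uniformly distributed $H$ and unit vectors $z,z'$, we have $\langle z,(\Pi-\alpha I)z'\rangle\to0$ in every $L^p$, uniformly in $z,z'$.
\end{itemize}

\begin{lemma}\label{lmCouple}
Let $\nu$ be Gaussian with covariance at most $I$, and let $\mu\le e^h\nu$ be a probability measure. For each $t>0$ there is a coupling $(G,G')$ of $\mu$ and $\nu$ with $\mbP(|G-G'|>\sqrt{2h}+2t)\le e^{-t^2/2}$.
\end{lemma}

\begin{proof}
By Strassen's theorem \cite{Strassen}, it suffices to show that $\mu(S)\le\nu(S')+e^{-t^2/2}$ for every closed set $S$, where $S'$ is its closed neighbourhood of radius $\sqrt{2h}+2t$. We may assume $\mu(S)>e^{-t^2/2}$, so $\nu(S)>e^{-h-t^2/2}$. By concentration, the distance to $S$ has $\nu$-mean at most $\sqrt{2h}+t$. By concentration again, $\nu(S')\ge1-e^{-t^2/2}$. \qed
\end{proof}

\begin{lemma}\label{lmRep}
A draw from either kernel can be written $x=m+\sqrt q\,(G+\phi(G,B))$, where $G\sim\mN(0,I)$, $B$ is an independent standard Brownian bridge, and
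\[
|\phi(G,B)-\phi(G',B)|\le\epsilon|G-G'|,\qquad|\phi(G,B)|\le\epsilon(|G|+\Theta),\qquad\Theta=\int_0^1|B_t|\,\sd t .
\]
Moreover, conditionally on any event $\mE$ of positive probability,
\begin{equation}\label{eqTail}
\max(|G|,\Theta)\le\sqrt{d_x}+\sqrt{-2\log\mbP(\mE)}+T,
\end{equation}
where $T\ge0$ and $\mbP(T>t\mid\mE)\le2e^{-t^2/2}$.
\end{lemma}

\begin{proof}
For the Gaussian kernel take $\phi=0$. For the exact kernel, write the driving noise at time $t\Delta$ as $\sqrt q\,(tG+B_t)$. Let $\sqrt q\,\phi$ be the integral over $[0,\Delta]$ of the difference between the drifts along the noisy and the noiseless paths. By Gronwall's inequality,
\[
|\phi(G,B)-\phi(G',B')|\le\epsilon\int_0^1|t(G-G')+B_t-B'_t|\,\sd t,
\]
and $\phi(0,0)=0$. Both $|G|$ and $\Theta$ are 1-Lipschitz with mean at most $\sqrt{d_x}$. Dividing their tail bounds by $\mbP(\mE)$ gives \eqref{eqTail}. \qed
\end{proof}

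Finally, if $w^i=V_i/\sum_jV_j$ with all $V_j\ge1$, then $w^i\le(V_i\wedge N)/N$. For $1<p\le2$ we obtain
\begin{equation}\label{eqESS}
\sum_i(w^i)^2\le N^{-p}\sum_i(V_i\wedge N)^p,\qquad
\mbE(V\wedge N)^p=1+\int_1^Npt^{p-1}\mbP(V>t)\,\sd t .
\end{equation}
The last quantity is at most $\theta/(\theta-p)$ if $\mbP(V>t)\le t^{-\theta}$ and $\theta>p$.

\subsection{Proof of Theorem \ref{th1}}\label{ssTh1}

Rescale space so that $\rho=1$. Write $d=d_y$ and $S=1-\beta+\sqrt q$. Constants in this proof depend only on $A$ and $\alpha$. Note that $\beta\ge1/(2A)$ and $S\le C$. In the notation of Lemma \ref{lmRep}, let
\[
v_0=y-H^\top(m+\sqrt q\,G),\qquad v=v_0-\sqrt q\,H^\top\phi,\qquad\mE=\{\|v\|\le1\}.
\]
The constrained kernel is the law of $x$ under $\mu=\mbP(\,\cdot\mid\mE)$.

For $b\in(0,1]$, let $\nu_b$ have density proportional to $\exp(-(b^{-1}-1)|v_0|^2/2q)$ with respect to $\mbP$. Under $\nu_b$ we have $v_0\sim\mN(b(y-H^\top m),qbI)$, while $(I-\Pi)G$ and $B$ keep their laws. Thus $\|v_0\|^2$ concentrates at its mean $Q(b)=b^2D+qb$, and
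\begin{equation}\label{eqDens}
\frac1d\log\frac{\sd\nu_b}{\sd\mbP}=J(b)+\frac{b^{-1}-1}{2q}\left(Q(b)-\|v_0\|^2\right),
\end{equation}
where $J(b)=(1-b)^2D/2q+(b-1-\log b)/2$. For $b\ge\beta/2$ we have $q|J'(b)|\le C(1-b)$, and in particular $qJ(\beta)\le CS^2$.

\emph{Step 1: the probability of the constraint.} Take $b=\beta-\delta$ with $\delta=C_1\epsilon S+\delta_0$, where $C_1$ is large and $\delta_0>0$ is small. For small $\epsilon$ we have $b\ge\beta/2$, and $Q(b)\le(b/\beta)Q(\beta)\le1-\delta$. Under $\nu_b$, with probability $1-o(1)$, we have $\sqrt q\,(|G|+\Theta)\le C(S+\delta)\sqrt d$, and hence
\[
\|v\|\le1-\delta/2+C\epsilon(S+\delta)+o(1)<1 .
\]
So $\nu_b(\mE)\to1$, and \eqref{eqDens} yields $-\log\mbP(\mE)\le d\,(J(b)+o(1))$. Letting $\delta_0\to0$,
\begin{equation}\label{eqPE}
-\log\mbP(\mE)\le d\left(J(\beta)+C\epsilon S^2/q+o(1)\right).
\end{equation}

\emph{Step 2: the coupling.} By \eqref{eqTail} and \eqref{eqPE}, the event $\mE'=\mE\cap\{\sqrt q\,|\phi|\le C\epsilon S\sqrt d\}$ has $\mu(\mE')\to1$. On $\mE'$ we have $\|v_0\|^2\le1+C\epsilon S$. Either $\beta=1$ or $Q(\beta)=1$, so \eqref{eqDens} and \eqref{eqPE} give
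\[
\log\frac{\sd\mu}{\sd\nu_\beta}\le d\left(C\epsilon S^2/q+o(1)\right)\quad\text{on }\mE'.
\]
Apply Lemma \ref{lmCouple}, with $t=d^{1/4}$, to the laws of $G$ under $\mu(\,\cdot\mid\mE')$ and $\nu_\beta$. Since $\mu(\mE')\to1$, we can couple $G$ under $\mu$ with $G'$ under $\nu_\beta$ so that
\[
\sqrt q\,|G-G'|\le(C\sqrt\epsilon\,S+o(1))\sqrt d
\]
with probability $1-o(1)$. The vector $m+\sqrt q\,G'$ has exactly the Gaussian law in \eqref{eqCouple}. Together with the bound on $\phi$, this proves (a).

\emph{Step 3: the overshoot.} Let $u$ be the unit vector along $y-H^\top m$, and put $\zeta=\langle G,Hu\rangle$. By Step 2 there is $\mathcal G\subset\mE$ with $\mu(\mathcal G)\to1$ on which
\[
\zeta\sqrt{q/d}=(1-\beta)\sqrt D+O(\sqrt\epsilon\,S)+o(1),\qquad
\langle v,u\rangle/\sqrt d=\beta\sqrt D+O(\sqrt\epsilon)+o(1).
\]
Recall that $\log V=(d-|v|^2)/2r$ and $\mE=\{\log V\ge0\}$. Put
\[
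c_\pm=\frac{\beta\sqrt D\pm C\sqrt\epsilon}r>0,\qquad
h_\pm=\frac{(1-\beta)\sqrt D\pm C\sqrt\epsilon\,S}q .
\]
Fix $s>0$ and translate $G$ by $sHu/\sqrt{qd}$. This changes $v$ by $-s(u+u')/\sqrt d$, where $|u'|\le\epsilon$. Starting from $\mathcal G$, and up to $o(1)$, it increases $\log V$ by an amount in $[sc_-,sc_+]$ and decreases the Gaussian log-density by an amount in $[sh_-,sh_+]$. The opposite translation has the opposite effects.

The forward translation maps $\mathcal G$ into $\{\log V\ge sc_--o(1)\}$. The backward translation maps $\mathcal G\cap\{\log V\ge sc_++o(1)\}$ into $\mE$. Changing variables and dividing by $\mbP(\mE)$, we obtain
\[
\mu\big(\log V\ge sc_--o(1)\big)\ge e^{-sh_+}-o(1),\qquad
\mu\big(\log V\ge sc_++o(1)\big)\le e^{-sh_-}+o(1).
\]
Since $s$ is arbitrary and $h_\pm/c_\mp=\theta+O(\sqrt\epsilon\,Sr/q)$, this proves (b). \hfill$\Box$

\subsection{Proofs of Corollary \ref{cor1} and Proposition \ref{pr1}}

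By Theorem \ref{th1}, $p_N$ exists and can be computed from independent Pareto variables $V_i$ of index $\theta$. Let $\varphi(t)=\mbE e^{-tV_1}$. The identity $s^{-2}=\int_0^\infty te^{-ts}\sd t$ gives
\[
p_N=N\int_0^\infty t\varphi''(t)\varphi(t)^{N-1}\sd t=\int_0^\infty\psi(t)\,\sd\big(-\varphi(t)^N\big),\qquad
\psi(t)=\frac{\int_t^\infty s^{1-\theta}e^{-s}\sd s}{\int_t^\infty s^{-\theta}e^{-s}\sd s}.
\]
We have $\psi(t)\le1+t$ and $\psi(0+)=(1-\theta)_+$. The integrating probability measure has tail $\varphi(t)^N\le e^{-Nt}$, so $p_N\to(1-\theta)_+$. For $\theta>2$, the law of large numbers and the bound $N\sum_i(w^i)^2\le N^{-1}\sum_iV_i^2$ give $Np_N\to\mbE V_1^2/(\mbE V_1)^2$. This proves the corollary.

Under the unconstrained Gaussian kernel, $-\log g(x)$ is a scaled noncentral chi-square variable. Its density is $t^{d_y/2-1}e^{-rt/q}$ times a nondecreasing function. This density, multiplied by $e^{-\theta_0t}$, is nondecreasing on $(0,\ell]$. Hence
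\[
\mbP(-\log g\le\ell-s)\le e^{-\theta_0s}\,\mbP(-\log g\le\ell),\qquad s\ge0.
\]
The constrained weight therefore satisfies $\mbP(V>t)\le t^{-\theta_0}$ for every parent, and \eqref{eqESS} proves the proposition. \hfill$\Box$

\subsection{Evolution of the particle errors}

In this subsection we work under the hypotheses of Theorem \ref{th2}, or those of Theorem \ref{th3} with $\Delta$ small. Put $M_n=\max_i\|\bar x_n^i-X_n\|$, with $\bar x_0^i=x_0^i$. The first lemma shows that the filter recovers from rare large errors.

\begin{lemma}\label{lmApriori}
There is $M_*$ such that $\Lim\,\mbE(M_n-M_*)_+^4=0$. It does not depend on $N$ and, in the setting of Theorem \ref{th3}, it does not depend on $\Delta$.
\end{lemma}

\begin{proof}
Let $x^\circ=m+H(y-H^\top m)$ and $d=d_y$. We claim that for every value of $D$, a constrained draw satisfies
\begin{equation}\label{eqCrude}
\|x-x^\circ\|\le\delta\sqrt D+C_\delta(1+T/\sqrt d),
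\end{equation}
with $T$ as in \eqref{eqTail}. For the Gaussian kernel this holds with $\delta=0$, because $(I-\Pi)G$ is unaffected by the conditioning. For the exact kernel we prove it for any $\delta>0$, once $\Delta$ is small enough.

Fix $G_\perp=(I-\Pi)G$ and $B$ with $|G_\perp|+\Theta\le4\sqrt{d_x}$, an event of probability at least $1/2$. The map $z\mapsto z+H^\top\phi(Hz+G_\perp,B)$ is the identity plus a contraction. It therefore sends some $z_*$ to $(y-H^\top m)/\sqrt q$, and
\[
|z_*|\le(1+2\epsilon)\sqrt{Dd/q}+C\sqrt d .
\]
For small $\Delta$, the constraint $\mE$ holds whenever $|H^\top G-z_*|\le2\sqrt d$. By symmetry of the ball and Jensen's inequality, this has probability at least $\frac12e^{-|z_*|^2/2}$. Inserting the resulting bound on $\mbP(\mE)$ in \eqref{eqTail} gives
\[
|x-m|\le(1+2\epsilon)^2\sqrt{Dd}+C\sqrt q\,(\sqrt d+T).
\]
Since $|H^\top(x-x^\circ)|\le\rho\sqrt d$, we also have $|x-x^\circ|^2\le|x-m|^2-Dd+2\rho d\sqrt D$. Young's inequality now yields \eqref{eqCrude}.

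Next, $x^\circ-X_n=(I-\Pi_n)(m-X_n)+H_nU_n$ and $\sqrt D\le\alpha^{-1/2}\|m-X_n\|+\|U_n\|$. Also,
\[
\|m-X_n\|\le\exp(L\Delta)M_{n-1}+\|X_n-\Psi(X_{n-1})\|,
\]
and Lemma \ref{lmRep} with $\kappa=1$ controls the last term. Concentration and the random projection estimate therefore give
\begin{equation}\label{eqLyap}
M_n\le(\vartheta+\xi_n)M_{n-1}+C+\xi_n',\qquad\vartheta=\left(\sqrt{1-\alpha}+\delta/\sqrt\alpha\right)\exp(L\Delta).
\end{equation}
Here $\xi_n,\xi_n'\ge0$ have conditional fourth moments, given the past, that tend to zero uniformly as $d_x\to\infty$. We can arrange $\vartheta<1$, and uniformly so for small $\Delta$. Take $M_*\ge C/(1-\vartheta)$. Then
\[
(M_n-M_*)_+\le(\vartheta+\xi_n)(M_{n-1}-M_*)_++M_*\xi_n+\xi'_n .
\]
Since $\mbE M_0^4$ is bounded, Minkowski's inequality completes the proof. \qed
\end{proof}

We say that an event is \emph{typical} if its probability tends to one as $\min(d_x,n)\to\infty$. Since $N$ is fixed, a typical property of one particle at one step holds typically for all particles over any fixed number of the most recent steps.

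\begin{lemma}\label{lmStep}
Let $e=\|x_{n-1}^i-X_{n-1}\|^2$, $f=\|\Psi(x_{n-1}^i)-X_n\|^2$ and $e'=\|\bar x_n^i-X_n\|^2$. Typically,
\begin{gather*}
F_-(e)-o(1)\le f\le F_+(e)+o(1),\qquad D=f+r+o(1),\\
\big|\sqrt{e'}-\sqrt{\mA(f)}\big|\le\eta\rho+o(1).
\end{gather*}
\end{lemma}

\begin{proof}
By It\^o's formula, the squared distance $\|\cdot\|^2$ between the signal and the noiseless forecast has drift between $\sigma_x^2-2L\|\cdot\|^2$ and $\sigma_x^2+2L\|\cdot\|^2$. Its martingale part has variance $O(1/d_x)$. This gives the first claim. The second follows because $\Psi(x_{n-1}^i)-X_n$, $H_n$ and $U_n$ are independent.

By Lemma \ref{lmApriori}, Theorem \ref{th1} now applies with a fixed $A$, which in the setting of Theorem \ref{th3} is independent of $\Delta$. Up to an error $\eta\rho+o(1)$, it writes $\bar x_n^i-X_n$ as
\[
\big(I-(1-\beta)\Pi_n\big)\big(\Psi(x_{n-1}^i)-X_n\big)+(1-\beta)H_nU_n+\sqrt q\,\big(I-(1-\sqrt\beta)\Pi_n\big)Z_n^i .
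\]
The three terms are asymptotically orthogonal, and their squared norms add up to $\mA(f)+o(1)$. \qed
\end{proof}

We generate each pair $(\bar x_n^i,Z_n^i)$ from the coupling in Theorem \ref{th1}, using fresh randomness. If $D$ is outside the range of that theorem, we take $Z_n^i$ independent of $\bar x_n^i$. The $Z_n^i$ are then independent standard Gaussian vectors, independent of the whole signal and observation process.

\subsection{Proof of Theorem \ref{th2}}\label{ssTh2}

Since $\rho^2=r$, we have $\beta^2(f+r)+q\beta=r$ for all $f\ge0$. Hence
\[
\mA(f)=2\alpha r(1-\beta)+(1-\alpha)(f+q),\qquad\frac1\beta=\frac{q+\sqrt{q^2+4r(f+r)}}{2r}.
\]
As $1/\beta$ is increasing and concave, $\mA$ is positive, increasing and concave.

Put $F=F_+(P_L)$ and $b=r/(r+F)$. Because $q\le q_+\le F$, we have $F_+(2P_L)\le2F-q$ and
\[
b^2(2F-q+r)+qb=r-b(1-b)(F-q)\le r .
\]
Thus $\beta(2F-q+r)\ge b$, and
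\[
\mA(F_+(2P_L))\le2\alpha r(1-b)+2(1-\alpha)F=2P_L .
\]
By concavity and positivity, $\mA(F_+(e))<e$ for $e>2P_L$. The iterates of $\mA\circ F_+$ from any point therefore have upper limit at most $2P_L$.

By Lemmas \ref{lmApriori} and \ref{lmStep}, for each fixed $s$ the squared errors of all particles typically lie between
\[
(\mA\circ F_-)^s(0)-o(1)\quad\text{and}\quad(\mA\circ F_+)^s(M_*^2)+o(1).
\]
Let $s\to\infty$. The upper bound, with the uniform integrability from Lemma \ref{lmApriori}, proves the first assertion. The lower bound tends to $e_-$, so typically $\theta(D)\ge\theta_--o(1)$ for every parent. Theorem \ref{th1}(b) and \eqref{eqESS} prove the second assertion. The last one holds because $\theta(q+r)=1$, $\theta$ is strictly increasing on $[r,\infty)$, and $e_->0$. \hfill$\Box$

\subsection{The optimal filter under frequent observations}

Put $\gamma=P/r$. Then $\gamma$ and $P$ are of order $\sqrt\Delta$, and $\sigma_x^2\Delta=\alpha\gamma P$. From now on, constants depend only on the parameters listed in Theorem \ref{th3}. For a fixed $k>0$, define a constant-gain estimator by $\tilde x_0=\mbE X_0$ and
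\[
\tilde x_n=\Psi(\tilde x_{n-1})+k\gamma H_n\big(Y_n-H_n^\top\Psi(\tilde x_{n-1})\big).
\]

\begin{lemma}\label{lmBayes}
For small $\Delta$, we have $\Lim\,\mbE\|\tilde x_n-X_n\|^4<\infty$, and each of
\[
\left|\mbE\|\tilde x_n-X_n\|^2-\frac{k+k^{-1}}2P\right|,\qquad|R_n^*-P|,\qquad\mbE\,\sW^2\big(\pi_n,\mN(x_n^*,PI)\big)
\]
has $\Lim$ at most $C\gamma P$.
\end{lemma}

\begin{proof}
The error $\|\tilde x_n-X_n\|$ satisfies a recursion of the form \eqref{eqLyap}, with
\[
\vartheta^2=\big(1-\alpha k\gamma(2-k\gamma)\big)\exp(2L\Delta)<1 .
\]
This bounds its fourth moment. Let $e_n=\mbE\|\tilde x_n-X_n\|^2$, $f_n=\mbE\|\Psi(\tilde x_{n-1})-X_n\|^2$ and $\alpha'=d_y/d_x$. Then
\[
F_-(e_{n-1})\le f_n\le F_+(e_{n-1}),\qquad e_n=\big(1-\alpha'k\gamma(2-k\gamma)\big)f_n+\alpha'k^2\gamma^2r .
\]
Solving these linear recursions gives the first estimate. For the rest of the proof take $k=1$. Then $\Lim R_n^*$ and $\Lim f_n$ are at most $P(1+C\gamma)$.

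Let $\Lambda_n$ be the entropy power associated with the conditional entropy $h(X_n|\mY_n)$. An Euler step of length $\tau<1/L$ applies a bi-Lipschitz map with Jacobian at least $(1-L\tau)^{d_x}$ and adds independent Gaussian noise. It turns an entropy power $\Lambda$ into at least $(1-L\tau)^2\Lambda+\sigma_x^2\tau$. As $\tau\to0$ the scheme converges in $L^2$, and entropy is upper semicontinuous under this convergence. So the diffusion over a time $\Delta$ turns $\Lambda$ into at least $F_-(\Lambda)$. The same holds for conditional entropies, by convexity of $t\mapsto\log F_-(\exp t)$.

The update lowers the entropy by the mutual information $I(X_n;Y_n\mid\mY_{n-1},H_n)$. By the Gaussian maximum entropy bound, this is at most $\frac12d_y\log(1+f_n/r)$. Hence
\[
\Lambda_n\ge(1+f_n/r)^{-\alpha'}F_-(\Lambda_{n-1}).
\]
For large $d_x$ and $n$ it follows that
\[
R_n^*\ge\Lambda_n\ge\frac{q_-}{\alpha\gamma+C\gamma^2}\ge P(1-C\gamma),
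\]
which gives the second estimate. Finally,
\[
\frac2{d_x}\,\mbE\,{\rm KL}\big(\pi_n\,|\,\mN(x_n^*,PI)\big)=\log\frac P{\Lambda_n}+\frac{R_n^*}P-1\le C\gamma,
\]
and the transport inequality gives the third. \qed
\end{proof}

\subsection{Proof of Theorem \ref{th3}}\label{ssTh3}

Estimates on random quantities below hold typically. As $\Delta$ is fixed when $d_x,n\to\infty$, we absorb $o(1)$ terms into powers of $\gamma$.

\emph{Step 1: the constraint selects the gain $k\gamma$.} Use the notation of Lemma \ref{lmStep} and let $\chi=1-\beta(f+r)$. Since $\epsilon=O(\gamma^2)$, we have $\eta=O(\gamma(\chi+\gamma))$. Equations \eqref{eqBeta} and \eqref{eqMaps} give
\begin{gather*}
f=e+\alpha\gamma P+O(\gamma^2e+\gamma^4),\qquad\chi(2-\chi)(f+r)=(f-\lambda P+q\beta)_+,\\
\mA(f)=f+q-\alpha\chi\big(2f+q-\chi(f+r)\big).
\end{gather*}
Suppose first that $C_1P\le e\le M_*^2+1$, with $C_1$ large. Then $\chi$ is of order $e$, and $\chi(f+r)\le3f/2$. Therefore
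\[
e'\le e-ce^2+O(\gamma^2+\gamma e^{3/2})\le e-ce^2/2 .
\]
Suppose next that $e=zP$ with $z\le C_1$. Then $\chi=\gamma\,\hat k(z)+O(\gamma^2)$, where $\hat k(z)=(z-\lambda)_+/2$, and
\[
e'/P=z+\alpha\gamma\big(\Gamma(z)+O(\sqrt\gamma)\big),\qquad\Gamma(z)=1+\kappa-2\lambda\hat k(z)-3\hat k(z)^2 .
\]
The function $\Gamma$ has a single zero, $z_*=\lambda+2k=(1+\kappa+k^2)/2k>0$. It is positive to the left of $z_*$ and negative to the right, and $\Gamma'(z_*)=-(z_*+k)<0$.

Along any ancestral line, $e/P$ thus enters an interval $z_*\pm C\sqrt\gamma$ within a number of steps that does not depend on $d_x$, and then stays there. Consequently, typically every particle has
\begin{equation}\label{eqGain}
e=O(\gamma),\qquad\chi=k\gamma+O(\gamma^{3/2}),\qquad\eta=O(\gamma^2),\qquad\theta-\eta r/q\ge c/\gamma .
\end{equation}
By Theorem \ref{th1}(b), the conditional expectation of $(V\wedge N)^2$, given the parents and the data, is typically at most $1+C\gamma$. Now \eqref{eqESS} proves \eqref{eq3a}.

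\emph{Step 2: the shape of the ensemble.} Fix $s\ge1$. For a sequence of labels $\mathbf i=(i_j)_{n-s<j\le n}$, put
\[
\omega^{\mathbf i}_{n-s}=0,\qquad\omega_j^{\mathbf i}=(1-\alpha k\gamma)\,\omega_{j-1}^{\mathbf i}+\sqrt q\,Z_j^{i_j}.
\]
For deterministic $\mathbf i$, the vector $\omega_n^{\mathbf i}$ is independent of $\mY_n$ and has law $\mN(0,\varsigma I)$, where
\[
\varsigma=P\left(\frac\kappa{2k}+O\big(\gamma+\exp(-c\gamma s)\big)\right).
\]
Let $\mathbf I_i$ be the sequence of ancestral labels of $\bar x_n^i$. Write $\bar x_j$ for its ancestor at time $j$, and set
\[
h_j=\bar x_j-\tilde x_j,\qquad\delta_j=h_j-\omega_j^{\mathbf I_i}.
\]
Subtract the recursion for $\tilde x_j$ from \eqref{eqCouple}. Using \eqref{eqGain} and the fact that $\Psi-{\rm id}$ is $O(\gamma^2)$-Lipschitz, we find
\begin{gather*}
\delta_j=(1-\alpha k\gamma)\delta_{j-1}+\zeta_j+O\big(\gamma^2(1+\|\delta_{j-1}\|)\big),\\
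\zeta_j=-k\gamma(\Pi_j-\alpha I)h_{j-1}+(\chi-k\gamma)H_jU_j .
\end{gather*}
We have $\|\zeta_j\|\le C(\gamma\|\delta_{j-1}\|+\gamma^{3/2})$. The $N$ possible values of $(h_{j-1},\delta_{j-1})$ are independent of $(H_j,U_j)$, so $\langle\zeta_j,\delta_{j-1}\rangle/d_x=o(1)$. By Young's inequality,
\[
\|\delta_j\|^2\le(1-c\gamma)\|\delta_{j-1}\|^2+C\gamma^3 .
\]
At time $n-s$, \eqref{eqGain} and Lemma \ref{lmBayes} give $\Lim\,\mbE\max_i\|\delta_{n-s}\|^2\le CP$. Fourth moments are bounded, so we may iterate and take expectations:
\begin{equation}\label{eqShape}
\Lim\,\mbE\max_i\|\bar x_n^i-\tilde x_n-\omega_n^{\mathbf I_i}\|^2\le CP\big(\gamma+\exp(-c\gamma s)\big).
\end{equation}

\emph{Step 3: the law of a particle.} Let $\mathbf I$ be the label sequence of the resampled particle $x_n^1$. It takes at most $N^s$ values, so the law of $\omega_n^{\mathbf I}$ given $\mY_n$ is at most $N^s$ times $\mN(0,\varsigma I)$. By the transport inequality, the squared distance between these laws is at most $2\varsigma s\log N/d_x\to0$. Letting $s\to\infty$ in \eqref{eqShape},
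\[
\Lim\,\mbE\,\sW^2\Big(\varpi_n,\mN\big(\tilde x_n,\tfrac\kappa{2k}PI\big)\Big)\le C\gamma P .
\]
The squared distance from this Gaussian law to $\mN(x_n^*,PI)$ is
\[
\|\tilde x_n-x_n^*\|^2+P\big(1-\sqrt{\kappa/2k}\big)^2,
\]
and $\mbE\|\tilde x_n-x_n^*\|^2=\mbE\|\tilde x_n-X_n\|^2-R_n^*$. Lemma \ref{lmBayes} and the triangle inequality now yield \eqref{eq3c}.

\emph{Step 4: the ensemble mean.} Group the particles into families according to their ancestor among the $\bar x_{n-s+1}^i$. Let $\Sigma_j$ be the sum, over families, of the squared total weight at time $j$. Label sequences from different families differ in every entry. For deterministic sequences with this property, the vectors $\omega_n^{\mathbf i}$ are independent, hence asymptotically orthogonal. There are finitely many such pairs, so
\[
\Big\|\sum_iw_n^i\,\omega_n^{\mathbf I_i}\Big\|^2\le\varsigma\,\Sigma_n+o(1).
\]
After resampling at time $j-1$, the sum of the squared family proportions has expectation at most $\mbE\Sigma_{j-1}+1/N$. A family with proportion $u$ then receives weight at most $N^{-1}\sum(V_i\wedge N)$, where the sum runs over its members. By Step 1 and Minkowski's inequality, this has conditional mean square at most $(1+C\gamma)u^2$. Hence
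\[
\mbE\Sigma_j\le(1+C\gamma)(\mbE\Sigma_{j-1}+1/N)+o(1).
\]
Starting from \eqref{eq3a}, we obtain $\Lim\,\mbE\Sigma_n\le s\exp(C\gamma s)/N$. Together with \eqref{eqShape}, this gives
\[
\Lim\,\mbE\|\hat x_n-\tilde x_n\|^2\le CP\left(\gamma+\exp(-c\gamma s)+\frac{s\exp(C\gamma s)}N\right).
\]
Choose $s=1+\lfloor c'\gamma^{-1}\log_+(N\gamma)\rfloor$ with $c'$ small. The right-hand side is then at most $CP(\gamma+(N\gamma)^{-c})$. Lemma \ref{lmBayes} and the triangle inequality prove \eqref{eq3b}, after a change of constants. \hfill$\Box$

\section{Conclusions}\label{sConc}

In high dimension, conditioning on a likelihood superlevel set has two effects. It replaces exponentially dispersed weights by Pareto weights, and it moves each particle towards the data with a gain that reflects its actual error. For Lipschitz diffusions with full or uniformly random observations, an ensemble whose size does not depend on the dimension can therefore track the signal indefinitely. When observations are frequent, it also approximates the optimal filter.

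The results have definite limits. Accuracy is measured per coordinate, not in total variation. In the regime of Theorem \ref{th3} the optimal filter is nearly Gaussian in this sense, and a well-tuned constant-gain filter is nearly optimal too. The theorem shows that the constraint finds such a gain by itself, and identifies the resulting bias. Fixed partial sensors, and unclipped quadratic drifts with the Gaussian kernel, are covered by Proposition \ref{pr1} but not by our accuracy theorems. We have not analysed the barrier approximation used in the simulations of \cite{ELM}.

\begin{thebibliography}{99}
\bibitem{AvL} Ades, M., van Leeuwen, P.J.: The equivalent-weights particle filter in a high-dimensional system. Q. J. R. Meteorol. Soc. \textbf{141}, 484--503 (2015)
\bibitem{BR} Bahadur, R.R., Ranga Rao, R.: On deviations of the sample mean. Ann. Math. Statist. \textbf{31}, 1015--1027 (1960)
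\bibitem{BBL} Bengtsson, T., Bickel, P., Li, B.: Curse-of-dimensionality revisited: collapse of the particle filter in very large scale systems. IMS Collections \textbf{2}, 316--334 (2008)
\bibitem{BCJ} Beskos, A., Crisan, D., Jasra, A.: On the stability of sequential Monte Carlo methods in high dimensions. Ann. Appl. Probab. \textbf{24}, 1396--1445 (2014)
\bibitem{CSW} Cheng, X., Sanz-Alonso, D., Waniorek, N.: Time-uniform accuracy of ensemble Kalman filters with localization. arXiv:2609.23927 (2026)
\bibitem{CT} Cover, T.M., Thomas, J.A.: Elements of Information Theory, 2nd edn. Wiley (2006)
\bibitem{CLM} Crisan, D., L\'opez-Yela, A., Miguez, J.: Stable approximation schemes for optimal filters. SIAM/ASA J. Uncertain. Quantif. \textbf{8}, 483--509 (2020)
\bibitem{Csiszar} Csisz\'ar, I.: Sanov property, generalized I-projection and a conditional limit theorem. Ann. Probab. \textbf{12}, 768--793 (1984)
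\bibitem{Derrida} Derrida, B.: From random walks to spin glasses. Physica D \textbf{107}, 186--198 (1997)
\bibitem{Donoho} Donoho, D.L.: The Kolmogorov sampler. Technical report, Stanford University (2002)
\bibitem{ELM} Erdogan, U., Lord, G.J., Miguez, J.: On a class of constrained particle filters for continuous-discrete state space models. arXiv:2604.21538 (2026)
\bibitem{KS} Kelly, D., Stuart, A.M.: Ergodicity and accuracy of optimal particle filters for Bayesian data assimilation. Chin. Ann. Math. Ser. B \textbf{40}, 811--842 (2019)
\bibitem{Ledoux} Ledoux, M.: The Concentration of Measure Phenomenon. American Mathematical Society (2001)
\bibitem{Morozov} Morozov, V.A.: On the solution of functional equations by the method of regularization. Soviet Math. Dokl. \textbf{7}, 414--417 (1966)
\bibitem{Picard} Picard, J.: Nonlinear filtering of one-dimensional diffusions in the case of a high signal-to-noise ratio. SIAM J. Appl. Math. \textbf{46}, 1098--1125 (1986)
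\bibitem{RvH} Rebeschini, P., van Handel, R.: Can local particle filters beat the curse of dimensionality? Ann. Appl. Probab. \textbf{25}, 2809--2866 (2015)
\bibitem{SBM} Snyder, C., Bengtsson, T., Morzfeld, M.: Performance bounds for particle filters using the optimal proposal. Mon. Weather Rev. \textbf{143}, 4750--4761 (2015)
\bibitem{Strassen} Strassen, V.: The existence of probability measures with given marginals. Ann. Math. Statist. \textbf{36}, 423--439 (1965)
\bibitem{Talagrand} Talagrand, M.: Transportation cost for Gaussian and other product measures. Geom. Funct. Anal. \textbf{6}, 587--600 (1996)
\bibitem{ZZ} Zakai, M., Ziv, J.: Lower and upper bounds on the optimal filtering error of certain diffusion processes. IEEE Trans. Inform. Theory \textbf{18}, 325--331 (1972)
\end{thebibliography}

\end{document}
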